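# How Not to Overcount Epochs: A Short Proof of the Regret Bound for Contextual Packaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual packaging problem, a meal kit provider chooses one of $K$ ordered packaging options for each of $T$ boxes. The main theorem of Gong and Johnson bounds the regret of their elimination algorithm by $\tilde O(K^5\sqrt T)$ under a directional structure on the costs. We give a short proof of the stronger bound $O(K^3\sqrt{T\log(KT)})$ for the same algorithm. The key observation is that epochs ended by the same pair of actions grow geometrically in length. Hoeffding's inequality is the only outside tool.

Gong and Johnson also assert their theorem when only the optimal action is assumed monotone. We show that their algorithm can then have linear regret, so this version has no proof. For completeness, we recover the asserted rate in that setting with a known method.

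**Key words:** Contextual packaging, Contextual bandits, Arm elimination, Single crossing, Regret analysis

## 1. Introduction

A meal kit needs enough ice and insulation to survive its trip, and anything more is waste. Gong and Johnson (n.d.), henceforth GJ, model this decision as a contextual bandit. Contexts are ordered by the severity of the trip, and actions by the strength of the packaging. Their algorithm keeps an interval of contexts for each action and shortens it when another action proves better. Each such cut starts a new epoch. Their Theorem 4 states that the regret is $\tilde O(K^5\sqrt T)$.

### 1.1. Motivation

The algorithm discards its samples after every cut, so an analysis must show that the restarts are affordable. GJ do this in five lemmas, beginning with a four-dimensional Dvoretzky–Kiefer–Wolfowitz inequality. They introduce a potential that measures all remaining suboptimality, locate a large piece of it, and compare that piece with the next cut. They then show that the potential contracts and count the epochs.

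No potential is needed. If one pair of actions causes two cuts, the two intervals involved can be joined into one interval that was already being tested before the first cut. This forces the second epoch to be longer than the first by a constant factor. The regret is therefore bounded by a sum of geometric series.

### 1.2. Our Work

- We prove GJ's Theorem 4 for their unchanged algorithm, with $K^3$ in place of $K^5$ (Theorem 1). The proof consists of a routine confidence bound, the joining inequality (5), and a summation. It uses only single crossing, which their directional structure implies.
- We correct the hypothesis. GJ state the result under *directional structure* in their Table 1 and use that property in their Appendix G. Their Sections 4.3 and 5 say that *weak directional structure* is enough. For their algorithm this is false, already with three actions (Theorem 2).
- We show that the rate itself survives under the weak property (Theorem 3). This specializes a known argument for a different algorithm, and we claim no novelty for it.

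| Assumption | Algorithm | Stated by GJ | Proved here |
|---|---|---|---|
| Directional structure | GJ's | $\tilde O(K^5\sqrt T)$ | $O(K^3\sqrt{T\log(KT)})$; Theorem 1 |
| Weak directional structure | GJ's | $\tilde O(K^5\sqrt T)$ | $\Omega(T)$ on one instance; Theorem 2 |
| Weak directional structure | Exp4 on a sampled grid | — | $O(K\sqrt{T\log T})$; Theorem 3 |

**Table 1** Summary of the regret bounds. Theorem 1 does not depend on the other two results.

### 1.3. Paper Layout

Section 2 reviews related work. Sections 3 and 4 give the model and its structural properties. Section 5 states the algorithm and proves the main theorem. Section 6 treats weak directional structure, and Section 7 concludes. Two standard calculations are carried out in the appendices.

## 2. Literature Review

### 2.1. Contextual Bandits

The closest work is GJ, which contains the only analysis of their algorithm that we know. The model, the estimator and the midpoint rule are theirs. So are two ideas that we reprove: both halves of a cut interval carry a substantial cost gap, and directional structure then makes the cut safe. The geometric growth in Lemma 2 is our contribution.

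Bounding a gap by looking at the round before an elimination is standard (Even-Dar et al. 2006; Slivkins 2019, Chapter 1). Our confidence bound uses the quantile grid from the textbook proof of the Glivenko–Cantelli theorem (van der Vaart 1998, Theorem 19.1).

If the algorithm may be changed, $\sqrt T$ regret follows from earlier work. Beygelzimer et al. (2011) use the first contexts to reduce a policy class of finite VC dimension to a finite class. They then run a variant of the Exp4 algorithm of Auer et al. (2002). Foster et al. (2019) give a version for several actions. This route yields Theorem 3, but it gives no bound for the elimination algorithm in GJ's Theorem 4.

### 2.2. Monotone Structure

Directional structure is a monotone differences condition in the sense of Topkis (1978). Its ordinal relaxation is the single crossing property of Milgrom and Shannon (1994). Chatterjee and Sen (2021) study elimination when each action's mean reward is monotone in the context, where the minimax regret is $\tilde\Theta(T^{2/3})$. Their epochs double by design, and they sum the regret as a geometric series. We use the same summation, after showing that GJ's data-driven epochs grow on their own.

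## 3. Problem Formulation

Let $K,T\ge2$. The actions are $1,\dots,K$, and the contexts $x_1,\dots,x_T$ are i.i.d. from an unknown distribution $\mu$ on $[0,1]$. In round $t$ the provider sees $x_t$, chooses $a_t$, and observes the cost $L_t=\mathrm{Cost}(x_t,a_t,\xi_t)\in[0,1]$. The $\xi_t$ are i.i.d. and independent of the contexts. Write $\ell_i(x)=\mathbb E\,\mathrm{Cost}(x,i,\xi)$, and let $a^*(x)$ be an action minimizing $\ell_i(x)$. The regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\rho_t,\qquad \rho_t=\mathbb E\big[\ell_{a_t}(x_t)-\ell_{a^*(x_t)}(x_t)\,\big|\,\text{rounds before }t\big]\in[0,1].$$

For an interval $J$, the *gap*

$$g_{ij}(J)=\int_J(\ell_j-\ell_i)\,d\mu$$

measures how much worse $j$ is than $i$ on $J$.

Like GJ, we take $\mu$ to have no atoms, so the contexts are almost surely distinct. Their random tie-breaking reduces the general case to this one. It amounts to replacing $x$ by $\mu([0,x))+U\mu(\{x\})$, with $U$ independent and uniform on $[0,1]$. The new context is uniform and the old one is a nondecreasing function of it, so the properties below are preserved.

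## 4. Structural Properties

The first two properties are GJ's.

**Property 1 (Directional Structure).** *For $i<j$, the difference $\ell_j(x)-\ell_i(x)$ is nonincreasing in $x$.*

This is a rearrangement of their condition that $\ell_a(x)-\ell_a(x')$ decreases in $a$ whenever $x>x'$.

**Property 2 (Weak Directional Structure).** *The optimal action $a^*(x)$ can be chosen nondecreasing in $x$.*

Our proof uses a condition between the two.

**Property 3 (Single Crossing).** *For $i<j$, the sign of $\ell_j(x)-\ell_i(x)$, valued in $\{-1,0,1\}$, is nonincreasing in $x$.*

Property 1 clearly implies Property 3. To see that Property 3 implies Property 2, let $a^*(x)$ be the smallest minimizer. It strictly beats every lower action at $x$, and hence at every $x'>x$. Thus $a^*(x')\ge a^*(x)$.

## 5. Main Algorithm

We restate GJ's algorithm, with the test and midpoint rule specified at their Equations (6) and (7). Put

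$$c=K\sqrt{C\log(KT)},\qquad r_n=c/\sqrt n .$$

Here $C$ is their absolute constant. Their Appendix D corresponds to $C=100$, and we allow any fixed $C\ge100$.

> **Algorithm 1** Contextual One-Sided Arm Elimination (GJ)
>
> Start with $F_1=\dots=F_K=[0,1]$, and write $S(x)=\{i:x\in F_i\}$. In the $n$th round of the current epoch:
>
> 1. Observe $x_t$ and play a uniformly random $a_t\in S(x_t)$.
> 2. Summing over the $n$ rounds $s$ of this epoch, set
> $$\hat\ell_i(J)=\frac1n\sum_s|S(x_s)|\,L_s\,\mathbf 1\{a_s=i,\ x_s\in J\},\qquad \hat g_{ij}=\hat\ell_j-\hat\ell_i .$$
> 3. Test whether some $i,j$ and $[A,B]\subseteq F_i\cap F_j$ satisfy
> $$\hat g_{ij}[A,B]\ge10r_n.\tag{1}$$
> 4. If so, choose one such $(i,j,A,B)$ and a point $M\in[A,B]$ with
> $$\big|\hat g_{ij}[A,M]-\hat g_{ij}[M,B]\big|\le5K/n.\tag{2}$$
> Replace $F_j$ by $F_j\cap[M,1]$ if $i<j$, and by $F_j\cap[0,M]$ if $i>j$. Start a new epoch.

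We call step 4 an *$(i,j)$-cut*. The point $M$ exists because the difference in (2) moves from negative to positive in steps of at most $K/n$. Our results hold however the choices in step 4 are made. If $S(x_t)$ is empty, let the algorithm play action 1. Under Property 3, this can happen only outside the event of the next lemma.

That lemma translates the algorithm's rules into statements about true gaps. It uses none of Properties 1–3.

**Lemma 1.** *With probability at least $1-1/T$, the following hold in every epoch, for every $n$ up to its length. With the intervals $F_1,\dots,F_K$ of that epoch,*

$$g_{ij}(J)\le11r_n\quad\text{for all } i,j \text{ and all intervals }J\subseteq F_i\cap F_j.\tag{3}$$

*If the $n$th round ends with an $(i,j)$-cut, then*

$$g_{ij}[A,M]\ge4r_n\quad\text{and}\quad g_{ij}[M,B]\ge4r_n.\tag{4}$$

Inequality (3) holds because the test was not met one round earlier, and (4) holds because each half carries about $5r_n$. Appendix A supplies the details. The next lemma is the core of the proof.

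**Lemma 2.** *Assume Property 3 and the event of Lemma 1.*

*(a) No action is removed from a context where it is optimal.*

*(b) If an epoch of length $n$ and a later epoch of length $n'$ both end with an $(i,j)$-cut, then $\sqrt n\le\frac78\sqrt{n'}$.*

*Proof.* Consider an $(i,j)$-cut with points $A,M,B$. Reversing the order of both contexts and actions if necessary, assume $i<j$. Since $g_{ij}[M,B]>0$, we have $\ell_j>\ell_i$ somewhere in $[M,B]$. By single crossing, $\ell_j>\ell_i$ on all of $[0,M]$. This proves (a).

Let the later cut have points $A',M',B'$. The earlier cut removed $j$ to the left of $M$, so $M\le A'$. The previous paragraph, applied to the later cut, gives $g_{ij}[M,A']\ge0$. The intervals $F_i$ and $F_j$ only shrink, so during the earlier epoch both contained $A$ and $B'$, and hence all of $[A,B']$. By (3) and (4),

$$11r_n\ \ge\ g_{ij}[A,B']\ =\ g_{ij}[A,M]+g_{ij}[M,A']+g_{ij}[A',B']\ \ge\ 4r_n+0+8r_{n'}.\tag{5}$$

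Thus $8r_{n'}\le7r_n$, which is (b). □

**Theorem 1.** *Under Property 3, and in particular under Property 1, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le528\,K^3\sqrt{CT\log(KT)}+1 .$$

*Proof.* The failure of Lemma 1 contributes at most $T\cdot(1/T)=1$. We bound $\sum_t\rho_t$ on its event.

Suppose $t$ is the $n$th round of an epoch. The endpoints of $F_1,\dots,F_K$ and the at most $K-1$ jumps of $a^*$ split $[0,1]$, up to finitely many points, into at most $3K$ intervals. On each such interval $J$, both $S(x)=S$ and $a^*(x)=i$ are constant, and $i\in S$ by Lemma 2(a). So $J$ contributes $|S|^{-1}\sum_{j\in S}g_{ij}(J)$ to $\rho_t$, which is at most $11r_n$ by (3). Hence $\rho_t\le33Kc/\sqrt n$, and an epoch $E$ of length $n_E$ contributes at most $66Kc\sqrt{n_E}$.

Group the epochs by the ordered pair $(i,j)$ of their cut. An unfinished last epoch forms its own group, so there are at most $K^2$ groups. Let $N_G$ be the length of the last epoch in group $G$, and note that $\sum_GN_G\le T$. Lemma 2(b) and the Cauchy–Schwarz inequality give

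$$\sum_E\sqrt{n_E}\ \le\ \sum_G\sqrt{N_G}\,\sum_{k\ge0}\Big(\frac78\Big)^k\ =\ 8\sum_G\sqrt{N_G}\ \le\ 8K\sqrt T .$$

Multiplying by $66Kc$ completes the proof. □

**Remark 1. Number of Epochs.** By Lemma 2(b), each group has at most $1+\log T/\log(64/49)$ epochs. This recovers the $O(K^2\log T)$ count that GJ use to discuss delayed feedback and running time.

## 6. Weak Directional Structure

### 6.1. A Negative Result for Algorithm 1

Property 2 places no restriction on how two suboptimal actions compare. Algorithm 1 nevertheless makes cuts on the basis of such comparisons.

**Theorem 2.** *There is a fixed instance with $K=3$ that satisfies Property 2 and on which Algorithm 1 has regret $\Omega(T)$.*

*Proof.* Let $\mu$ be uniform, and take the following deterministic costs.

| | $[0,0.30)$ | $[0.30,0.31)$ | $[0.31,1]$ |
|---|---|---|---|
| $\ell_1$ | **0.01** | 0.01 | 0.01 |
| $\ell_2$ | 1 | **0** | 1 |
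| $\ell_3$ | 1 | 1 | **0** |

The optimal action is unique and nondecreasing. Work on the event of Lemma 1. Since $g_{12}[0,1]=0.98$, inequality (3) gives $11r_n\ge0.98$ throughout the first epoch. For large $T$, that epoch therefore ends with a cut after $O(\log T)$ rounds.

By (4), each half of the cut interval has gap at least $4(0.98)/11>0.35$, so $g_{ij}[A,B]>0.7$. Every gap is at most $0.01$ when $j=1$, at most $0.31$ when $j=3$, and at most $0.69$ when $(i,j)=(3,2)$. Hence $(i,j)=(1,2)$, and $M\ge g_{12}[A,M]>0.35$. The cut thus removes action 2 from all of $[0.30,0.31)$.

The sets $S(x)$ remain nonempty, since by (4) any later cut of $F_1$ has $M>0.31$ and any later cut of $F_3$ has $M<0.31$. Every later round has $\rho_t\ge0.01\cdot0.01$. The regret is therefore at least $10^{-4}(1-1/T)(T-O(\log T))$. □

### 6.2. A Known Procedure that Recovers the Rate

The following is the method of Beygelzimer et al. (2011), specialized to monotone policies. Play arbitrarily for $m=\lfloor\sqrt T\rfloor$ rounds. Let $\Pi$ be the set of policies

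$$\pi_\theta(x)=1+\#\{k:\theta_k\le x\},\qquad\theta\in\{x_1,\dots,x_m,\infty\}^{K-1}.$$

Then run Exp4 on $\Pi$ with $\eta=\sqrt{2\log T/T}$. That is, in round $t>m$, follow a policy drawn with probability $q_t(\pi)\propto\exp(-\eta\sum_{m<s<t}y_s(\pi))$, where

$$y_t(\pi)=\frac{L_t\,\mathbf 1\{\pi(x_t)=a_t\}}{p_t(a_t)},\qquad p_t(a)=\sum_{\pi:\,\pi(x_t)=a}q_t(\pi).$$

**Theorem 3.** *Under Property 2, this procedure has regret at most $K\sqrt T\,(1+\sqrt{2\log T})$.*

Appendix B contains the proof.

## 7. Conclusions

The regret bound for contextual packaging comes down to one inequality: the half discarded in one cut and the interval found in a later cut by the same pair lie in a single interval that was already under test. This replaces the potential argument and saves a factor of $K^2$. It also shows that the algorithm relies on pairwise comparisons between actions, which monotonicity of the optimal action does not control. We do not know whether $K^3$ is the true dependence for Algorithm 1.

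## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Beygelzimer A, Langford J, Li L, Reyzin L, Schapire RE (2011) Contextual bandit algorithms with supervised learning guarantees. *AISTATS*. arXiv:1002.4058.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7:1079–1105.

Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. *NeurIPS*. arXiv:1906.00531.

Gong EXY, Johnson M (n.d.) How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript submitted to *Management Science*.

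Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Milgrom P, Shannon C (1994) Monotone comparative statics. *Econometrica* 62(1):157–180.

Slivkins A (2019) Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12(1–2):1–286.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

## Appendix A: Proof of Lemma 1

We use the inequality of Hoeffding (1963): an average of $n$ independent variables in $[0,K]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/K^2}$.

Fix an action $i$ and integers $\tau,n\le T$. Condition on a history after which an epoch starts at time $\tau$. Run that epoch's sampling rule for $n$ rounds with the test ignored. This agrees with the real run for as long as the epoch lasts. Then $Z(u)=\hat\ell_i[0,u]$ is an average of $n$ i.i.d. variables in $[0,K]$, with mean $z(u)=\int_{[0,u]\cap F_i}\ell_i\,d\mu$.

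Choose $0=u_0<\dots<u_n=1$ with $\mu[0,u_k]=k/n$. Almost surely $Z(0)=z(0)=0$, and for $k\ge1$,

$$\mathbb P\big(|Z(u_k)-z(u_k)|>r_n/7\big)\le2(KT)^{-2C/49}\le2(KT)^{-4}.$$

There are at most $KT^3$ choices of $(i,\tau,n,k)$, so with probability at least $1-1/T$ none of these deviations occurs.

Both $Z$ and $z$ are nondecreasing, and $z$ is continuous and rises by at most $1/n$ between grid points. Hence $|Z-z|\le r_n/7+1/n$ everywhere, and the same holds for left limits. Since $\hat\ell_i[A,B]=Z(B)-Z(A-)$, every closed interval $J\subseteq F_i\cap F_j$ satisfies

$$|\hat g_{ij}(J)-g_{ij}(J)|\ \le\ \frac{4r_n}7+\frac4n\ \le\ r_n-\frac{3K}n.\tag{6}$$

The last step uses $\frac37r_n\ge\frac{30}7\sqrt{\log4}\,\frac Kn\ge\frac{5K}n\ge\frac{4+3K}n$.

*Proof of (3).* We may take $J$ closed, because $F_i\cap F_j$ is closed and $\mu$ has no atoms. Consider the sum $n\hat g_{ij}(J)$. Its first $n-1$ terms total at most $10c\sqrt{n-1}$, since either $n=1$ or test (1) was not met in the previous round. Its last term is at most $K$. So $\hat g_{ij}(J)\le10r_n+K/n$, and (6) gives (3).

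*Proof of (4).* At most one sample lies at $M$, so by (1) the estimates $\hat g_{ij}[A,M]$ and $\hat g_{ij}[M,B]$ sum to at least $10r_n-K/n$. By (2) they differ by at most $5K/n$. Each is therefore at least $5r_n-3K/n$, and (6) gives (4). □

## Appendix B: Proof of Theorem 3

For $k<K$, let $\theta_k=\min\{x_s:s\le m,\ a^*(x_s)>k\}$, with $\min\emptyset=\infty$. By Property 2, $\theta_k\le x$ implies $a^*(x)>k$. So for $t>m$, we can have $\pi_\theta(x_t)\ne a^*(x_t)$ only if, for some $k$, the point $x_t$ is the smallest of those among $x_1,\dots,x_m,x_t$ at which $a^*>k$. By exchangeability, this has probability at most $(K-1)/(m+1)$. The first $m$ rounds and the later regret of $\pi_\theta$ together cost at most $m+T(K-1)/(m+1)\le K\sqrt T$.

Next, $\sum_\pi q_t(\pi)y_t(\pi)=L_t$ and $\sum_\pi q_t(\pi)y_t(\pi)^2\le1/p_t(a_t)$. Telescope the normalizing constants of $q_t$, and use $e^{-v}\le1-v+v^2/2$ for $v\ge0$. This gives

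$$\frac{e^{-\eta\sum_{t>m}y_t(\pi_\theta)}}{|\Pi|}\le\prod_{t>m}\sum_\pi q_t(\pi)e^{-\eta y_t(\pi)}\le\exp\sum_{t>m}\Big(-\eta L_t+\frac{\eta^2}{2p_t(a_t)}\Big).$$

Given the past and $x_t$, the mean of $y_t(\pi_\theta)$ is $\ell_{\pi_\theta(x_t)}(x_t)$, and the mean of $1/p_t(a_t)$ is at most $K$. Also $|\Pi|\le T^K$. Taking logarithms and expectations, we obtain

$$\mathbb E\sum_{t>m}\big(L_t-\ell_{\pi_\theta(x_t)}(x_t)\big)\le\frac{K\log T}\eta+\frac{\eta KT}2=K\sqrt{2T\log T}.$$

Adding the two bounds proves the theorem. □
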